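# Sharp convergence radii for the Proximal Levenberg–Marquardt method with a uniformly injective Jacobian

Claude

*Autonomous unpublished manuscript*

## Table of Contents

- Introduction
- 1 Preliminaries
- 2 An extremal problem for curves
- 3 The radius of the Proximal Levenberg–Marquardt method
- 4 Descent methods and arbitrary methods
- Conclusions & Outlook
- Bibliography

## Introduction

Many tasks in imaging, parameter identification and learning ask for a point that fits a nonlinear model and respects some prior information. They lead to the problem

$$\min_{x\in\mathbb R^n}\ \Phi(x):=\frac12\|F(x)\|^2+J(x),\tag{P}$$

with $F$ smooth and $J$ convex. Salzo and Villa [2] proposed the Proximal Gauss–Newton (PGN) method for (P). Graziani [1] added a Levenberg–Marquardt damping term, obtaining the method PGN-LM, and embedded both methods in a multilevel scheme.

The convergence result [1, Theorem 2.4] for PGN-LM is local. It assumes that, around a local minimizer $x_*$, the Jacobian is $L$-Lipschitz and satisfies $F'(x)^\top F'(x)\succeq\sigma_{\min}I$. It also assumes that the residual $\theta=\|F(x_*)\|$ satisfies

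$$\eta:=\frac{L\theta}{\sigma_{\min}}<1.$$

In units of $\sqrt{\sigma_{\min}}/L$, the radius it guarantees is smaller than $2(1-\eta)/\kappa$, where $\kappa=\|F'(x_*)\|/\sqrt{\sigma_{\min}}$. For the elliptic test problem of [1], $\kappa$ grows like the inverse square of the mesh size.

We determine how far this radius can be enlarged under the same hypotheses. Our radii are worst-case values over all dimensions and all convex penalties, in the units above. The hypotheses must hold on the ball in question, and subproblems are solved exactly.

1. **PGN-LM.** The supremum of the radius over all damping rules is a function $\rho_{\rm LM}(\eta)$, determined by a circular arc joined to a catenary. It satisfies
$$\sqrt{6(1-\eta)}\le\rho_{\rm LM}(\eta)\le2\arccos\eta,\qquad \rho_{\rm LM}(\eta)\sim\sqrt{3(1+\sqrt2)(1-\eta)}\quad(\eta\to1).$$
Every smaller radius is reached with sufficiently large damping, and no constant depends on $\kappa$. An example with an absolute-value penalty excludes every larger radius.

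2. **Descent methods.** No method that keeps $\Phi$ from increasing has a radius above $2.1\,\rho_{\rm LM}(\eta)$. This covers multilevel schemes whose steps are accepted by a decrease test, whatever the coarse model.

3. **Arbitrary methods.** The supremum of the radius over all methods is
$$\rho_{\rm opt}(\eta):=\frac\pi2+\sqrt{2(1-\eta)}.$$
Every smaller radius is reached by PGN-LM with a steeper loss for large residuals. If $J$ is the indicator of a convex set, the usual loss suffices.

For general penalties, therefore, PGN-LM is suboptimal for every $\eta\in(0,1)$. As $\eta\to1$, every descent method is suboptimal by an unbounded factor.

The radii for PGN in [2] and [3] require full rank only at $x_*$, but they deteriorate with the condition number, and [2] leaves their optimality open. For $J=0$, optimal Gauss–Newton radii at zero residual are obtained from two-cycles, see [4]. The Levenberg–Marquardt analyses [5, 6] and the lower bounds [7] concern iteration counts and rates.

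The closest geometric work is Chavent's theory of least squares over a convex set [8, 9]. In our units, it excludes spurious stationary points when the set has diameter at most $\pi/2$ and the optimal residual is below one. We take from it the idea of bounding the angle through which a curve in residual space can turn. The additional ingredients here are the extremal problem created by the penalty, and a one-step estimate that passes from curves to iterates without involving $\kappa$.

The work is divided as follows:

- **Chapter 1** fixes the setting and proves two estimates for curves.
- **Chapter 2** solves the extremal problem that defines $\rho_{\rm LM}$.
- **Chapter 3** shows that $\rho_{\rm LM}$ is the radius of PGN-LM.
- **Chapter 4** treats descent methods and arbitrary methods.
- **Conclusions & Outlook** lists the questions that remain open.

## Chapter 1. Preliminaries

Vectors carry the Euclidean norm and matrices the spectral norm. We write $B_R(x)$ for the open ball, $\iota_C$ for the indicator function of $C$, and $s_+=\max\{s,0\}$.

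### 1.1 Setting

The following are the hypotheses of [1, Theorem 2.4], with $\theta$ read as an upper bound. All our examples satisfy $\|F(x_*)\|=\theta$.

**Assumption 1.** *The function $J\colon\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and $x_*\in\operatorname{dom}J$ is a local minimizer of $\Phi$. The map $F\colon U\to\mathbb R^m$ is differentiable on an open set $U$, star-shaped with respect to $x_*$. On $U$, the Jacobian $F'$ is $L$-Lipschitz and $F'(x)^\top F'(x)\succeq\sigma_{\min}I$, with $L,\sigma_{\min}>0$. Finally, $\|F(x_*)\|\le\theta$ and $\eta=L\theta/\sigma_{\min}<1$.*

Local minimality gives $-F'(x_*)^\top F(x_*)\in\partial J(x_*)$, see [2, Proposition 5].

**Definition 1.1** (Radius). *A* method *assigns a sequence $(x_k)$ to the data $(F,J,x_0)$, and may use $L$, $\sigma_{\min}$ and $\theta$. It* converges within $R$ *if $x_k\to x_*$ whenever Assumption 1 holds, $B_R(x_*)\subseteq U$ and $x_0\in B_R(x_*)\cap\operatorname{dom}J$. The* radius *of a family of methods is the supremum of those $R$ within which some member of the family converges.*

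### 1.2 Algorithms

For $K\ge0$, define the convex loss

$$h_K(z)=\frac12\|z\|^2+\frac K2\big(\|z\|-\theta\big)_+^2 .$$

Given damping parameters $\lambda_k\ge0$, we consider the iteration

$$x_{k+1}=\operatorname*{argmin}_{y\in\mathbb R^n}\Big\{h_K\big(F(x_k)+F'(x_k)(y-x_k)\big)+J(y)+\frac{\lambda_k}2\|y-x_k\|^2\Big\}.\tag{1.1}$$

The subproblem is strongly convex whenever $x_k\in U$. For $K=0$ we obtain PGN-LM, namely

$$x_{k+1}=\operatorname{prox}_J^{H_k}\big(x_k-H_k^{-1}F'(x_k)^\top F(x_k)\big),\qquad H_k=F'(x_k)^\top F'(x_k)+\lambda_kI.$$

For $K>0$, (1.1) is an instance of the prox-linear method [10]. That case is needed only in Chapter 4.

We have $\nabla h_K=I+K(I-P)$, where $P$ is the projection onto the closed ball of radius $\theta$ about the origin. Hence $\nabla h_K$ is $1$-strongly monotone and $(1+K)$-Lipschitz. Explicitly,

$$\nabla h_K(z)=\mu(\|z\|)\,z,\qquad \mu(s)=\begin{cases}1,&s\le\theta,\\ 1+K(1-\theta/s),&s>\theta.\end{cases}$$

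Multiply $x$ by $L/\sqrt{\sigma_{\min}}$, $F$ by $L/\sigma_{\min}$, $J$ by $L^2/\sigma_{\min}^2$ and $\lambda_k$ by $1/\sigma_{\min}$. This preserves the form of (P) and of (1.1). **From now on we therefore assume $L=\sigma_{\min}=1$ and $\theta=\eta$.**

### 1.3 Admissible curves

**Definition 1.2** (Admissible curve). *A curve $G\in C^1([0,r];\mathbb R^m)$ is* admissible *if $G'$ is $1$-Lipschitz and $\|G'\|\ge1$. We associate with it*

$$a=\|G'(r)\|,\quad N=\langle G'(r),G(r)-G(0)\rangle,\quad D=\|G'(r)-G'(0)\|,\quad \varphi=\tfrac12\|G\|^2 .$$

*Its* reversed velocity *is $\gamma(t)=G'(r-t)$. We set $g(t)=\langle\gamma(t),\gamma(0)\rangle/a$, so that $N=a\int_0^rg$.*

Define

$$p(t)=\begin{cases}\cos t,&t\le\pi/2,\\ \pi/2-t,&t\ge\pi/2,\end{cases}\qquad M(r)=\int_0^rp=\begin{cases}\sin r,&r\le\pi/2,\\ 1-\frac12(r-\pi/2)^2,&r\ge\pi/2.\end{cases}$$

The first positive zero of $M$ is $r_0:=\pi/2+\sqrt2<3$, and $M(\rho_{\rm opt}(\eta))=\eta$. Since $p$ decreases, so does its mean $M(r)/r$. It follows that

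$$\chi(r):=\frac{M(r)}{M(r)+r^2/2}$$

is decreasing on $(0,r_0)$, with values in $(0,1)$.

**Lemma 1.3.** *Let $G$ be admissible on $[0,r]$, with $0<r<r_0$. The angle between $G'(s)$ and $G'(t)$ is at most $|t-s|$. Moreover,*

$$g\ge p,\qquad N\ge aM(r),\qquad N\ge\chi(r)\,ra^2 .$$

*Proof.* The unit vector $G'/\|G'\|$ moves with speed at most $\|G''\|/\|G'\|\le1$ almost everywhere. This gives the angle bound.

Since $\|\gamma\|\ge1$, we get $g(t)\ge\cos t$ for $t\le\pi/2$. As $g$ is $1$-Lipschitz, $g\ge p$ holds for larger $t$ as well. Thus $N\ge aM(r)$.

From $g(t)\ge a-t$ we also have $N\ge ra^2-ar^2/2$. Adding the two bounds with weights $r^2/2$ and $M(r)$ gives $(M(r)+r^2/2)N\ge M(r)ra^2$. □

**Lemma 1.4.** *Let $0\le\eta<1$ and $0<R<\rho_{\rm opt}(\eta)$, and set*

$$c_1:=\chi(R)\Big(1-\frac{\eta}{M(\max\{R,\pi/2\})}\Big)\in(0,1).$$

*If $G$ is admissible on $[0,r]$, with $0<r\le R$, $\|G(0)\|\le\eta$ and $\varphi'(0)\ge0$, then $\varphi'(r)\ge c_1ra^2$. In particular, $\varphi$ is increasing.*

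*Proof.* We have $\varphi'(r)=N+\langle G(0),G'(r)\rangle$. If $G(0)\ne0$, the angle between $G(0)$ and $G'(0)$ is at most $\pi/2$. The angle between $G(0)$ and $G'(r)$ is then at most $\pi/2+r$.

For $r\le\pi/2$ this gives $\langle G(0),G'(r)\rangle\ge-\eta a\sin r\ge-\eta N$. For $r\ge\pi/2$ we use $\langle G(0),G'(r)\rangle\ge-\eta a\ge-\eta N/M(R)$. Lemma 1.3 now yields the inequality. Applying it to the restrictions of $G$ to $[0,t]$ shows that $\varphi$ increases. □

## Chapter 2. An extremal problem for curves

A general penalty gives no information on the sign of $\varphi'(0)$. Monotonicity of $\partial J$ leads instead to the difference

$$\varphi'(r)-\varphi'(0)=N+\langle G(0),G'(r)-G'(0)\rangle\ \ge\ N-\|G(0)\|\,D.\tag{2.1}$$

For $0<r<r_0$ we therefore define

$$E(r):=\inf\frac ND,$$

where the infimum runs over admissible curves on $[0,r]$ with $D>0$, in all dimensions. In this chapter we compute $E$.

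### 2.1 Construction of the extremal curve

For a measurable function $\psi\colon[0,r]\to[0,\pi/2]$, put

$$\gamma_\psi(t)=\Big(1-\int_0^t\sin\psi,\ \int_0^t\cos\psi\Big).$$

Let $g_\psi$ be its first component, $N_\psi=\int_0^rg_\psi$ and $D_\psi=\|\gamma_\psi(r)-\gamma_\psi(0)\|$. Since $g_\psi\le1$ and $\sin\psi+\cos\psi\ge1$,

$$N_\psi\le r,\qquad r/\sqrt2\le D_\psi\le r.\tag{2.2}$$

If $\|\gamma_\psi\|\ge1$, then $\gamma_\psi$ is the reversed velocity of an admissible plane curve with $a=1$, $N=N_\psi$ and $D=D_\psi$.

**Example 2.1** (Arc and tangent). For $\bar\psi(t)=\min\{t,\pi/2\}$, the curve $\gamma_{\bar\psi}$ follows the unit circle up to $(0,1)$ and then its tangent line. Here $g_{\bar\psi}=p$ and $N_{\bar\psi}=M(r)$. We have $D_{\bar\psi}=2\sin(r/2)$ for $r\le\pi/2$, and $D_{\bar\psi}\ge\sqrt2$ for $r\ge\pi/2$.

The extremal curve leaves the circle earlier and bends outwards.

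**Lemma 2.2.** *For every $r\in(0,r_0)$ there exist $\nu>0$ and $0<\omega<\min\{r,\pi/2\}$ such that*

$$\psi(t)=\min\Big\{t,\ \operatorname{arccot}\frac{\nu\cos\omega}{\nu\sin\omega+r-t}\Big\}\tag{2.3}$$

*satisfies*

$$\int_0^r\sin(\psi-\omega)=0,\qquad N_\psi=\nu D_\psi.\tag{2.4}$$

*Proof.* Let $\bar\omega=\min\{r,\pi/2\}$. For each $t<r$, formula (2.3) is continuous in $(\omega,\nu)\in[0,\bar\omega]\times[0,2]$. By dominated convergence, so are

$$f_1=\int_0^r\sin(\psi-\omega),\qquad f_2=N_\psi-\nu D_\psi .$$

On the sides of the rectangle we have the following signs.

- If $\omega=0$, then $0<\psi\le\pi/2$ on $(0,r)$, so $f_1>0$.
- If $\omega=\bar\omega$, then $\psi\le\omega$, strictly for small $t$, so $f_1<0$.
- If $\nu=0$, then $\psi=\bar\psi$, so $f_2=M(r)>0$.
- If $\nu=2$, then $f_2\le r-\sqrt2\,r<0$ by (2.2).

The Poincaré–Miranda theorem states that continuous functions with these boundary signs have a common zero. The signs are strict, so the zero is interior. □

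Fix any $(\omega,\nu)$ as in Lemma 2.2. The second entry of the minimum in (2.3) decreases strictly to $\omega<r$. It therefore meets the first entry at a unique point $\tau$, with $\omega<\tau<\min\{r,\pi/2\}$.

On $[0,\tau]$ we have $\gamma_\psi(t)=(\cos t,\sin t)$. On $[\tau,r]$,

$$\tan\psi(t)=\tan\omega+\frac{r-t}{\nu\cos\omega}.\tag{2.5}$$

The slope is affine in arc length, so this piece is a catenary. It stays outside the open unit disc, because $0\le\psi\le\tau$ gives

$$\langle\gamma_\psi(t),\gamma_\psi(\tau)\rangle=1+\int_\tau^t\sin(\tau-\psi)\ge1\qquad(t\ge\tau).\tag{2.6}$$

Finally, the first equation in (2.4) says that the chord is parallel to the terminal tangent:

$$\Big(\int_0^r\sin\psi,\ \int_0^r\cos\psi\Big)=D_\psi\,(\sin\omega,\cos\omega).\tag{2.7}$$

### 2.2 Optimality

**Theorem 2.3** (Solution of the extremal problem). *Let $0<r<r_0$. Every pair $(\omega,\nu)$ as in Lemma 2.2 satisfies $E(r)=\nu$, and the infimum is attained by the curve with reversed velocity $\gamma_\psi$.*

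*Proof.* By (2.4) and (2.6), that curve is admissible and has ratio $\nu$. It remains to prove $N\ge\nu D$ for an arbitrary admissible curve.

*Step 1: a concave bound for $D$.* Put $\xi=-g'$, so that $|\xi|\le1$. The component of $\gamma'$ orthogonal to $\gamma(0)$ has norm at most $\sqrt{1-\xi^2}$. Hence $D\le\mathcal D(\xi)$, where

$$\mathcal D(\xi)^2=\Big(\int_0^r\xi\Big)^2+\Big(\int_0^r\sqrt{1-\xi^2}\Big)^2=\int_0^r\!\!\int_0^r q\big(\xi(s),\xi(t)\big)\,ds\,dt$$

and $q(x,y)=xy+\sqrt{(1-x^2)(1-y^2)}$.

The function $q$ is concave on $[-1,1]^2$. Up to affine changes, this is the known concavity of the fidelity of two binary distributions. To check it, take $(x,y)=(\sin\alpha_1,\sin\alpha_2)$ with $|\alpha_i|<\pi/2$. Then

$$q_{xx}=-\frac{\cos\alpha_2}{\cos^3\alpha_1}<0,\qquad \det\nabla^2q=\frac{\sin^2(\alpha_1-\alpha_2)}{\cos^2\alpha_1\cos^2\alpha_2}\ge0 .$$

Thus $\mathcal D^2$ is concave, and so is its square root $\mathcal D$.

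*Step 2: the tangent inequality.* Let $\xi_0=\sin\psi$. Since $0\le\xi_0\le\sin\tau<1$, we may differentiate $\mathcal D$ at $\xi_0$ in the direction $\xi-\xi_0$. Concavity and (2.7) give

$$\nu D\le\nu D_\psi+\int_0^rb\,(\xi-\xi_0),\qquad b:=\nu(\sin\omega-\cos\omega\tan\psi).$$

The function $b$ is Lipschitz, $b(0)=\nu\sin\omega$, and $b'\le0$ on $(0,\tau)$. By (2.5), $b(t)=t-r$ on $[\tau,r]$.

Now $\xi-\xi_0=-(g-g_\psi)'$ and $g(0)-g_\psi(0)=a-1$. Integration by parts gives

$$\int_0^rb\,(\xi-\xi_0)=(a-1)\nu\sin\omega+\int_0^rb'\,(g-g_\psi).$$

On $(0,\tau)$ we have $g\ge p=g_\psi$ and $b'\le0$. On $(\tau,r)$ we have $b'=1$. The last integral is therefore at most $\int_0^r(g-g_\psi)$. Since $\nu D_\psi=\int_0^rg_\psi$, we obtain

$$\nu D\le\int_0^rg+(a-1)\,\nu\sin\omega.\tag{2.8}$$

*Step 3: terminal speeds $a>1$.* Apply (2.8) to Example 2.1, for which $a=1$. This gives $\nu D_{\bar\psi}\le M(r)$. Moreover $D_{\bar\psi}\ge\sin\omega$, because $\omega<\min\{r,\pi/2\}$. Hence, for the arbitrary curve,

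$$\nu\sin\omega\le M(r)\le\int_0^rg .$$

Inserting this in (2.8) gives $\nu D\le a\int_0^rg=N$. □

### 2.3 The function $\rho_{\rm LM}$

**Proposition 2.4.** *The function $E$ is a continuous, strictly decreasing bijection from $(0,r_0)$ onto $(0,1)$. It satisfies*

$$1-\frac{r^2}6\le E(r)\le\cos\frac r2,\qquad E(r)\le\frac{M(r)}{\sqrt2}\quad\text{for }r\ge\frac\pi2,\tag{2.9}$$

*and $E(r)=1-\frac{\sqrt2-1}{3}\,r^2+O(r^4)$ as $r\to0$.*

*Proof. Bounds.* The lower bound follows from $N\ge M(r)$, $D\le r$ and $p(t)\ge1-t^2/2$. The upper bounds come from $\gamma(t)=(\cos t,\sin t)$ and from Example 2.1. Thus $E$ tends to $1$ at $0$ and to $0$ at $r_0$.

*Monotonicity.* Let $r<r'<r_0$, and extend the extremal $\psi$ for $r$ by the constant $\omega$ on $[r,r']$. Inequality (2.6) remains valid. By (2.7), $D_\psi$ increases by $r'-r$, while $N_\psi$ increases by at most $g_\psi(r)(r'-r)$. Since $g_\psi$ is strictly decreasing, the original curve satisfies

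$$r\,g_\psi(r)<N_\psi=\nu D_\psi\le\nu r .$$

So $g_\psi(r)<\nu$, and the extended curve has ratio below $\nu$. Hence $E(r')<E(r)$.

*Continuity.* Restrict the extremal $\psi$ for $r'$ to $[0,r]$. This changes $N_\psi$ by at most $2(r'-r)$ and $D_\psi$ by at most $r'-r$. By (2.2), $E(r)\le E(r')+3\sqrt2\,(r'-r)/r$.

*Expansion.* As $r\to0$ we have $\nu=1+O(r^2)$ and $\omega<r$. Hence $\psi(t)=\min\{t,\omega+r-t\}+O(r^3)$, uniformly in $t$. The first equation in (2.4) becomes $r^2-2r\omega-\omega^2=O(r^4)$, so $\omega=(\sqrt2-1)r+O(r^3)$. With $z=1-1/\sqrt2$,

$$N_\psi=r-\int_0^r(r-t)\sin\psi\,dt=r-\Big(\frac16-\frac{z^3}3\Big)r^3+O(r^5),$$

$$D_\psi=\int_0^r\cos(\psi-\omega)=r-\Big(\frac{(\sqrt2-1)^3}6+\frac{z^3}3\Big)r^3+O(r^5).$$

The two coefficients in parentheses differ by $(\sqrt2-1)/3$. □

**Definition 2.5.** *We set $\rho_{\rm LM}(\eta)=E^{-1}(\eta)$ for $0<\eta<1$, and $\rho_{\rm LM}(0)=r_0$.*

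For $0<\eta<1$, $\rho_{\rm LM}(\eta)$ is thus the unique $r\in(0,r_0)$ for which (2.4) has a solution with $\nu=\eta$ and $0<\omega<\min\{r,\pi/2\}$. Proposition 2.4 gives the bounds and the asymptotic formula stated in the Introduction. It also gives $E(\rho_{\rm opt}(\eta))\le\eta/\sqrt2$, so that

$$\rho_{\rm LM}(\eta)<\rho_{\rm opt}(\eta)\qquad(0<\eta<1).$$

## Chapter 3. The radius of the Proximal Levenberg–Marquardt method

### 3.1 One step of the method

We attach an admissible curve to each step of (1.1). The Jacobians are evaluated along the segment from $x_*$ to the current point, but they are applied to the direction of the *new* point. This choice keeps $\|F'\|$ out of the estimate.

**Lemma 3.1.** *Let Assumption 1 hold and $B_R(x_*)\subseteq U$. Let $0<r=\|x-x_*\|<R$, and let $y\ne x_*$ result from one step of (1.1) at $x$ with damping $\lambda>0$. Then there are an admissible curve $G$ on $[0,r]$ with $G(0)=F(x_*)$ and a number $\beta\in[1,1+K]$ such that*

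$$(\beta a^2+\lambda)\big(r-\|y-x_*\|\big)\ge\Gamma-\frac{(1+K)^2r^3a^2}{8\lambda},\tag{3.1}$$

*where $\Gamma:=\mu(\|G(r)\|)\,\varphi'(r)-\varphi'(0)$.*

*If $J=\iota_C$, then $\varphi'(0)\ge0$, and (3.1) also holds with $\Gamma$ replaced by $\mu(\|G(r)\|)\,\varphi'(r)$.*

*Proof.* Assume $x_*=0$, and set $u=x/r$, $w=y/\|y\|$ and $d=\|w-u\|$. Define

$$A=F'(x),\qquad \bar A=\frac1r\int_0^rF'(su)\,ds,\qquad G(t)=F(0)+\int_0^tF'(su)\,w\,ds .$$

By Assumption 1, $G$ is admissible and $\|A-\bar A\|\le r/2$. Also $G'(r)=Aw$. Since $F(x)=F(0)+r\bar Au$ and $G(r)=F(0)+r\bar Aw$, the linearized residual is

$$\ell:=F(x)+A(y-x)=G(r)+(\|y\|-r)Aw+r(A-\bar A)(w-u).\tag{3.2}$$

The optimality conditions at $y$ and at $0$ read

$$v:=-A^\top\nabla h_K(\ell)-\lambda(y-x)\in\partial J(y),\qquad v_*:=-F'(0)^\top F(0)\in\partial J(0).$$

Note that $\langle v_*,w\rangle=-\varphi'(0)$. Monotonicity of $\partial J$ gives $\langle v-v_*,w\rangle\ge0$, that is,

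$$\langle\nabla h_K(\ell),Aw\rangle+\lambda\langle y-x,w\rangle\le\varphi'(0).\tag{3.3}$$

If $J=\iota_C$, then $0,y\in C$, so $\langle v,w\rangle\ge0\ge\langle v_*,w\rangle$. In that case $\varphi'(0)\ge0$, and (3.3) holds with right-hand side $0$.

The last term of (3.2) has norm at most $r^2d/2$. Removing it changes $\langle\nabla h_K(\ell),Aw\rangle$ by at most $(1+K)r^2da/2$. The middle term is parallel to $Aw$. By strong monotonicity and Lipschitz continuity of $\nabla h_K$, it contributes $\beta a^2(\|y\|-r)$ for some $\beta\in[1,1+K]$. Therefore

$$\langle\nabla h_K(\ell),Aw\rangle\ge\mu(\|G(r)\|)\,\varphi'(r)+\beta a^2(\|y\|-r)-\frac{(1+K)r^2a}2\,d .$$

Furthermore, $\langle y-x,w\rangle=\|y\|-r+rd^2/2$. We insert both relations in (3.3) and use

$$\frac{\lambda r}2\,d^2-\frac{(1+K)r^2a}2\,d\ge-\frac{(1+K)^2r^3a^2}{8\lambda}.$$

This gives (3.1). □

Suppose that $\Gamma\ge c\,ra^2$ with $c\in(0,1]$, and that $\lambda\ge(1+K)^2R^2/(4c)$. The right-hand side of (3.1) is then at least $c\,ra^2/2$. Since $a\ge1$, we obtain

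$$\|y-x_*\|\le\Big(1-\frac{c}{2(1+K+\lambda)}\Big)\|x-x_*\|.\tag{3.4}$$

This inequality is trivial if $y=x_*$. It also holds if $x=x_*$, because $x_*$ is a fixed point of (1.1).

### 3.2 Convergence analysis and matching example

**Theorem 3.2** (Radius of PGN-LM). *Let $0\le\eta<1$.*

*(i) Let $0<R<\rho_{\rm LM}(\eta)$ and $c=\chi(R)\big(1-\eta/E(R)\big)$. Suppose that Assumption 1 holds, $B_R(x_*)\subseteq U$, and $R^2/(4c)\le\lambda_k\le\overline\lambda$ for all $k$. Then, for every $x_0\in B_R(x_*)$, the PGN-LM iterates are well defined and*

$$\|x_{k+1}-x_*\|\le\Big(1-\frac c{2(1+\overline\lambda)}\Big)\|x_k-x_*\|\qquad\text{for all }k .$$

*(ii) There is a problem satisfying Assumption 1, with $U=\mathbb R$, $m=2$, $x_*=0$ and $J(x)=\zeta|x-3|$ for some $\zeta\ge0$, with the following property. If $x_0\ge\rho_{\rm LM}(\eta)$, then the PGN-LM iterates satisfy $x_k\ge\rho_{\rm LM}(\eta)$ for all $k$ and every choice of $\lambda_k\ge0$.*

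*Consequently, the radius of PGN-LM over all damping rules is $\rho_{\rm LM}(\eta)$.*

*Proof.* (i) Let $G$ be admissible on $[0,r]$, with $r\le R$ and $\|G(0)\|\le\eta$. Then $D\le N/E(r)\le N/E(R)$. By (2.1) and Lemma 1.3,

$$\varphi'(r)-\varphi'(0)\ge\Big(1-\frac\eta{E(R)}\Big)N\ge c\,ra^2>0.\tag{3.5}$$

For $K=0$ we have $\mu\equiv1$, so the left-hand side is $\Gamma$. The claim follows from (3.4) by induction.

(ii) Let $r=\rho_{\rm LM}(\eta)<3$. If $\eta>0$, let $\gamma=\gamma_\psi$ be the extremal of Theorem 2.3. If $\eta=0$, let $\gamma=\gamma_{\bar\psi}$. In both cases $N=\eta D$. Define $F\colon\mathbb R\to\mathbb R^2$ by

$$F(0)=\eta\,\frac{\gamma(r)-\gamma(0)}D,\qquad F'(x)=\begin{cases}\gamma(r),&x\le0,\\ \gamma(r-x),&0\le x\le r,\\ \gamma(0),&x\ge r.\end{cases}$$

Then $F'$ is $1$-Lipschitz, $\|F'\|\ge1$ and $\|F(0)\|=\eta$.

Put $\varphi=\frac12\|F\|^2$ and $\zeta=\varphi'(0)$. We have $\zeta\ge0$ because $\|\gamma(r)\|\ge1=\|\gamma(0)\|$. With $J(x)=\zeta|x-3|$,

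$$\Phi'(x)=\varphi'(x)-\varphi'(0)\qquad(x<3).$$

For $x<0$ this equals $\|\gamma(r)\|^2x<0$. For $0<x<r$ it is positive by (3.5). Thus $0$ is a strict local minimizer, and Assumption 1 holds. At $x=r$, the identity in (2.1) gives $\Phi'(r)=N-\eta D=0$.

Now let $x_k\ge r$. Since $F$ is affine on $[r,\infty)$, the next iterate minimizes $Q(y)+\frac{\lambda_k}2(y-x_k)^2$, where

$$Q(y)=\tfrac12\|F(r)+F'(r)(y-r)\|^2+J(y).$$

The function $Q$ is strictly convex and $Q'(r)=\Phi'(r)=0$. Hence $x_{k+1}\in[r,x_k]$. □

**Remark 3.3** (Adaptive damping). Algorithm 3 of [1] accepts a trial step if the ratio of actual to predicted decrease reaches a fixed threshold below one. Otherwise it multiplies the damping by a fixed factor larger than one. Run without termination, this algorithm has the same radius.

Part (ii) is unaffected by rejected steps. For convergence, choose its minimal damping at least $R^2/(4c)$, and start above that value. Every trial point $y$ then satisfies (3.4).

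On $B_R(x_*)$, both $F$ and the linearized residual $\ell$ are bounded, and $\|F(y)-\ell\|\le\frac12\|y-x\|^2$. Thus $\|F(y)\|^2\le\|\ell\|^2+\Lambda\|y-x\|^2$ for some constant $\Lambda$. A nonzero step with $\lambda_k\ge\Lambda$ therefore has ratio at least one and is accepted. It follows that the damping and the number of consecutive rejections stay bounded, and $x_k\to x_*$.

**Remark 3.4** (Damping is needed). The lower bound on $\lambda_k$ in (i) cannot be dropped, as the classical two-cycle construction shows (compare [4]). Take $\eta=0$, $J=0$, a constant damping $\lambda$, and $r=2+4\lambda$. Define a scalar map by $F(0)=0$ and $F'(x)=1+(r-|x|)_+$. One step sends $\pm r$ to $\mp r$, and $r<\rho_{\rm LM}(0)$ when $\lambda$ is small.

## Chapter 4. Descent methods and arbitrary methods

In this chapter we ask whether a different method can do better than PGN-LM.

### 4.1 Descent and multilevel methods

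We call a method a *descent method* if $\Phi(x_{k+1})\le\Phi(x_k)$ for all $k$. Examples from [1] are the adaptive PGN-LM algorithm, PGN with backtracking, and the multilevel schemes built on these fine-level solvers.

A coarse correction might jump past the stationary point of Theorem 3.2(ii). The next example applies to such jumps as well.

**Theorem 4.1** (Barrier for descent methods). *For $0<\eta<1$, the radius of the family of all descent methods is at most $3\sqrt{1-\eta^2}/\eta$.*

*Proof.* Let $\alpha=\arccos\eta$ and $x_0=3\tan\alpha=3\sqrt{1-\eta^2}/\eta$. On $U=\mathbb R$, set

$$F(x)=\big(\cos(x-\alpha),\ \sin\alpha+\sin(x-\alpha)\big),\qquad J(x)=\sin\alpha\cos\alpha\,|x-x_0|.$$

Then $\|F'\|=\|F''\|=1$ and $\|F(0)\|=\eta$. For $x\le x_0$,

$$\Phi(x)-\Phi(0)=\sin\alpha\,\big[\sin(x-\alpha)+\sin\alpha-x\cos\alpha\big].$$

Hence $\Phi'(0)=0$ and $\Phi''(0)=\sin^2\alpha>0$, so Assumption 1 holds with $x_*=0$.

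We claim that $\Phi(x_0)<\Phi(0)$, that is,

$$\sin(3\tan\alpha-\alpha)<2\sin\alpha .$$

This is clear if $\alpha>\pi/6$. Otherwise it suffices to show that $3\tan\alpha-\alpha<\arcsin(2\sin\alpha)$. Both sides vanish at $\alpha=0$. With $z=\sin^2\alpha$, their derivatives on $(0,\pi/6)$ are

$$\frac{2+z}{1-z}\qquad\text{and}\qquad2\sqrt{\frac{1-z}{1-4z}} .$$

The first is smaller, because $4(1-z)^3-(2+z)^2(1-4z)=27z^2>0$. This proves the claim.

Since $\Phi$ is continuous, no sequence with $\Phi(x_k)\le\Phi(x_0)$ converges to $x_*$. □

### 4.2 A barrier for all methods

**Theorem 4.2.** *For $0\le\eta<1$, no method converges within any $R>\rho_{\rm opt}(\eta)$, even if $J$ is restricted to indicator functions of intervals.*

*Proof.* Put $s=\sqrt{2(1-\eta)}$, $\rho=\pi/2+s$ and $J=\iota_{[-\rho,\rho]}$. Define $F\colon\mathbb R\to\mathbb R^2$ by

$$F(x)=(\sin x,\ s+\cos x)\quad\text{for }|x|\le\frac\pi2,$$

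$$F\Big(\pm\Big(\frac\pi2+t\Big)\Big)=\Big(\pm\Big(1-\frac{t^2}2\Big),\ s-t\Big)\quad\text{for }t\ge0 .$$

This map is $C^1$, with $\|F'\|\ge1$ and $\|F''\|=1$ almost everywhere. Moreover $F(\pm\rho)=(\pm\eta,0)$.

The function $\varphi=\frac12\|F\|^2$ is even. We have $\varphi'(x)=-s\sin x<0$ on $(0,\pi/2]$. Since $s^2\le2$, we also have $\varphi'(\pi/2+t)=t^3/2-s<0$ for $0\le t<s$.

Both $\rho$ and $-\rho$ therefore minimize $\Phi$, and each satisfies Assumption 1. A sequence started at $x_0=0$ cannot converge to both. □

**Corollary 4.3.** *For $0\le\eta<1$, the radius of the family of all descent methods lies between $\rho_{\rm LM}(\eta)$ and $2.1\,\rho_{\rm LM}(\eta)$.*

*Proof.* The lower bound follows from Remark 3.3. For the upper bound, recall that $\rho_{\rm LM}(\eta)\ge\sqrt{6(1-\eta)}$.

If $\eta\ge0.8$, Theorem 4.1 bounds the ratio by $\sqrt{3(1+\eta)/2}\,/\eta\le\sqrt{2.7}/0.8<2.1$. If $\eta\le0.8$, Theorem 4.2 bounds it by $\pi/(2\sqrt{1.2})+1/\sqrt3<2.1$. □

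### 4.3 An optimal method

In the examples of Theorems 3.2(ii) and 4.1, with $\eta>0$, the penalty pulls the iterates towards larger residuals. The loss $h_K$ resists this pull. It keeps $x_*$ stationary, since $\nabla h_K(F(x_*))=F(x_*)$.

**Lemma 4.4.** *Let $0\le\eta<1$ and $0<R<\rho_{\rm opt}(\eta)$. With $c_1$ from Lemma 1.4, let*

$$\varepsilon=\frac{1-\eta}2,\qquad K\ge\frac{17}{c_1\varepsilon^2},\qquad c_2=\frac{\min\{c_1,\varepsilon\}}{16}.$$

*Every admissible curve on $[0,r]$ with $0<r\le R$ and $\|G(0)\|\le\eta$ satisfies*

$$\Gamma=\mu(\|G(r)\|)\,\varphi'(r)-\varphi'(0)\ge c_2\,ra^2 .$$

*Proof.* Since $r<3$, $G'$ is $1$-Lipschitz and $\|G'\|\ge1$, we have $a/4\le\|G'\|\le4a$ on $[0,r]$.

*Case 1: $\|G\|\le1-\varepsilon$ on $[0,r]$.* Almost everywhere,

$$\varphi''\ge\|G'\|^2-(1-\varepsilon)\ge\varepsilon\|G'\|^2\ge\varepsilon a^2/16 .$$

Thus $\varphi'(r)-\varphi'(0)\ge\varepsilon ra^2/16$. If $\mu(\|G(r)\|)>1$, then $\varphi(r)>\varphi(0)$, and convexity gives $\varphi'(r)>0$. In either case $\Gamma\ge\varphi'(r)-\varphi'(0)$.

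*Case 2: $\|G\|$ exceeds $1-\varepsilon=\eta+\varepsilon$ somewhere.* Let $t_0$ minimize $\varphi$ on $[0,r]$, so that $\|G(t_0)\|\le\eta$.

If $t_0=r$, Lemma 1.4 applies to $t\mapsto G(r-t)$ and shows that $\varphi$ decreases. Then $\|G\|\le\eta$ throughout, which is excluded.

If $0<t_0<r$, then $\varphi'(t_0)=0$. Lemma 1.4 applies to both $t\mapsto G(t_0+t)$ and $t\mapsto G(t_0-t)$, and gives

$$\varphi'(r)\ge c_1(r-t_0)a^2,\qquad-\varphi'(0)\ge c_1t_0a^2/16 .$$

Since $\mu\ge1$, we get $\Gamma\ge c_1ra^2/16$.

If $t_0=0$, then $\varphi'(0)\ge0$. By Lemma 1.4, $\varphi$ increases and $\varphi'(r)\ge c_1ra^2$. In particular $\|G(r)\|>\eta+\varepsilon$, so $\mu(\|G(r)\|)\ge K\varepsilon$. Also $4ar\ge\|G(r)-G(0)\|\ge\varepsilon$, which gives $\varphi'(0)\le4a\le16ra^2/\varepsilon$. Therefore

$$\Gamma\ge\Big(K\varepsilon c_1-\frac{16}\varepsilon\Big)ra^2\ge ra^2 .\qquad\square$$

**Theorem 4.5** (Radius of all methods). *Let Assumption 1 hold, with $0<R<\rho_{\rm opt}(\eta)$ and $B_R(x_*)\subseteq U$. Choose the parameters in one of the following ways:*

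*(a) for any $J$, take $K$ and $c=c_2$ as in Lemma 4.4;*

*(b) for $J=\iota_C$, take $K=0$ and $c=c_1$ as in Lemma 1.4.*

*If $(1+K)^2R^2/(4c)\le\lambda_k\le\overline\lambda$ for all $k$, then for every $x_0\in B_R(x_*)$ the iteration (1.1) is well defined and*

$$\|x_{k+1}-x_*\|\le\Big(1-\frac c{2(1+K+\overline\lambda)}\Big)\|x_k-x_*\|\qquad\text{for all }k .$$

*Consequently, the radius of the family of all methods is $\rho_{\rm opt}(\eta)$. When $J$ is restricted to indicator functions, this is also the radius of PGN-LM over all damping rules.*

*Proof.* In case (a), Lemma 4.4 bounds $\Gamma$ in (3.1) from below by $c\,ra^2$. In case (b), we use the last statement of Lemma 3.1, and Lemma 1.4 gives the same bound for $\varphi'(r)$. In both cases (3.4) applies, and the estimate follows by induction. Theorem 4.2 shows that no larger radius is possible. □

**Remark 4.6.** The condition $\eta<1$ cannot be relaxed. For $F(x)=(\cos x,\sin x)$ and $J=0$, every point is a minimizer with residual $1$. The optimal radius therefore exceeds $\pi/2$ for every $\eta<1$ and drops to zero at $\eta=1$.

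## Conclusions & Outlook

Under the hypotheses of [1, Theorem 2.4], and in the original units, the radius of PGN-LM over all damping rules and the radius of all methods are, respectively,

$$\frac{\sqrt{\sigma_{\min}}}L\,\rho_{\rm LM}\Big(\frac{L\theta}{\sigma_{\min}}\Big)\qquad\text{and}\qquad\frac{\sqrt{\sigma_{\min}}}L\Bigg(\frac\pi2+\sqrt{2\Big(1-\frac{L\theta}{\sigma_{\min}}\Big)}\Bigg).$$

Neither depends on the condition number. The first vanishes like a square root at the residual threshold, and methods that enforce decrease of $\Phi$ can enlarge it by a factor of at most $2.1$. A radius that stays bounded away from zero requires allowing $\Phi$ to increase, and a steeper loss provides one.

Several questions remain open:

- **Prescribed damping.** Our sufficient damping grows without bound as $R$ approaches the optimal value. We have not determined the radius for a fixed $\lambda$.
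- **The exact radius of descent methods.** Corollary 4.3 determines it only up to the factor $2.1$.
- **Square systems.** The matching examples have $n=1$ and $m=2$. The convergence theorems apply when $m=n$, but larger radii may hold in that class.
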